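\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\allowdisplaybreaks
\def\wcp{\mbox{{\rm w}$C_p$}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\E{{\rm E}}
\def\P{{\rm P}}
\def\tr{\operatorname{tr}}
\def\diag{\operatorname{diag}}

\title{\Large\bf Two overlap thresholds for polynomial order selection\\
by the $C_p$ criterion in causal inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The weighted $C_p$ criterion of Baba and Ninomiya selects the order of a polynomial marginal structural model. We ask whether, like the classical $C_p$, it keeps a fixed chance of finding the true order when all orders are offered. We take $H$ equally spaced doses, a true polynomial of fixed degree and correct working models, and let the sample size tend to infinity before $H$. When the inverse-propensity variances are comparable to a monotone sequence, we obtain upper and lower bounds of the same form for this probability, for both inverse-probability-weighted and doubly robust estimation. If the variances at dose $h$ are proportional to $h^{-a}$ up to constants, two thresholds appear. The probability stays away from zero for $0\le a\le1/2$. It lies between two negative powers of $H$ for $1/2<a<1$, and of $\log H$ for $a=1$. It stays away from zero again for $a>1$. For $1/2<a\le1$ the selected order is of size $\sqrt H$, and for every $a>1/2$ we determine the rate at which the risk diverges relative to that of the true model. These conclusions persist when the penalty is enlarged by any constant factor.
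\end{abstract}

\section{Introduction}

A marginal structural model (Robins et al.\ 2000) describes the mean of a potential outcome as a function of the treatment. It is usually fitted by inverse-probability-weighted (IPW) or doubly robust (DR) estimation. For choosing its form, Platt et al.\ (2013) combined a weighted goodness-of-fit term with the usual penalty. Baba and Ninomiya (2016) showed that unbiased risk estimation requires a much larger penalty, which involves the inverse propensity score, and they called the resulting criterion \wcp; see also Baba et al.\ (2017).

Their leading example has doses $1,\ldots,H$ and a quadratic mean, and every polynomial model up to the saturated one is a candidate. With $H=6$, sample size $200$ and a clear quadratic term, \wcp\ found the true model in about $70\%$ of their simulations. This recalls a classical fact. Under constant variance, the limiting probability that $C_p$ selects the true model from a nested list decreases only to about $0.712$ as the list grows (Shibata 1976, Woodroofe 1982). Does the inverse-propensity penalty give the same protection when overlap deteriorates toward an extreme dose?

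To our knowledge, this has not been studied. Baba and Ninomiya (2021) and Iba and Yano (2021) extend the bias correction to other settings. Chen and Shpitser (2026) obtain consistent selection from a fixed list by letting the penalty grow with the sample size. In regression, Andrews (1991) proves optimality of a heteroscedastic $C_p$ with bounded variances, while Gendre (2014) and Caron et al.\ (2021) give sufficient penalties for correlated noise. The closest work is Cavalier and Golubev (2006), on independent coefficients with polynomially growing variances. There, unbiased risk estimation obeys an oracle inequality whose remainder can be very large, but is finite even for an infinite list of models.

In our problem the estimated coefficients are correlated, and the answer is different. Suppose that the inverse-propensity variances at dose $h$ are proportional to $h^{-a}$ up to constants. Under the assumptions of Section \ref{sec2}, with the true order fixed and the sample size tending to infinity first, we prove the following for large $H$.
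\begin{center}
\begin{tabular}{ccc}
 & Probability of the true order & Risk relative to the true model\\[3pt]
$0\le a\le1/2$ & bounded away from $0$ & bounded, if $a<1/2$\\
$1/2<a<1$ & between $H^{-C}$ and $H^{-c}$ & of order $H^a$\\
$a=1$ & between $(\log H)^{-C}$ and $(\log H)^{-c}$ & of order $H/\log H$\\
$a>1$ & bounded away from $0$ & of order $H$
\end{tabular}
\end{center}
Thus the selection probability is not monotone in the loss of overlap. It vanishes even in cases where each fixed model is estimated as precisely, up to a constant, as under uniform randomization. The probabilities in the table follow from a two-sided bound that holds for every monotone variance profile.

Section \ref{sec2} reduces the problem to a Gaussian one, and Section \ref{sec3} proves the two-sided bound. Section \ref{sec4} derives the table and locates the selected order. Section \ref{sec5} discusses a modified penalty and the scope of the results. Three calculations are placed in the Appendix.

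\section{Preliminary}\label{sec2}

\subsection{Model and assumptions}

Let $y^{(h)}=\mu_h+\varepsilon$ be the potential outcome at dose $h\in\{1,\ldots,H\}$, where $\E[\varepsilon]=0$ and $\E[\varepsilon^4]<\infty$. Let $t^{(h)}$ indicate that dose $h$ is received, let $z$ be the confounder, and put $e^{(h)}=\P(t^{(h)}=1\mid z)$. We assume $\varepsilon\perp t^{(h)}\mid z$ and, for each $H$, that the $e^{(h)}$ are bounded away from zero. We observe $N$ independent copies of $z$, the indicators and $y=\sum_ht^{(h)}y^{(h)}$.

The model of \emph{order} $p\in\{1,\ldots,H\}$ consists of the polynomials in $h$ of degree less than $p$. Let $P_p$ be the orthogonal projection of $\mathbb R^H$ onto it. The smallest order containing $\mu$ is $p_0<H$, and we put $Q_p=P_p-P_{p_0}$ for $p\ge p_0$. Overlap enters through
\[
d_h=\E[\varepsilon^2/e^{(h)}],\qquad v_h=\E[{\rm Var}(\varepsilon\mid z)/e^{(h)}].
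\]
Except in Section \ref{sec51}, we assume that for some $\kappa\ge1$ and $w_1\ge\cdots\ge w_H>0$,
\begin{equation}\label{A}
w_h\le v_h\le d_h\le\kappa w_h\qquad(1\le h\le H).
\end{equation}
We write $D=\diag(w_h)$.

\subsection{Estimation method and criterion}

Let $W_i^{(h)}=t_i^{(h)}/e_i^{(h)}$, with the propensity score either known or estimated by maximum likelihood. The goodness-of-fit term at $m\in\mathbb R^H$ is
\begin{equation}\label{fit}
\mathcal L(m)=\sum_{i,h}W_i^{(h)}(y_i-m_h)^2
=\mathcal L(\mu)-2\sqrt N\,U_N^\T(m-\mu)+N(m-\mu)^\T J_N(m-\mu),
\end{equation}
where $U_N=N^{-1/2}(\sum_iW_i^{(h)}\varepsilon_i)_h$ and $J_N=\diag(N^{-1}\sum_iW_i^{(h)})\to I$ in probability. The IPW estimator $\hat m_p$ minimizes $\mathcal L$ over the model. The DR estimator is $\hat m_p=P_p\hat m_H$, where $\hat m_H$ is the vector of augmented IPW means; one outcome regression serves all candidates.

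We assume that the working models are correct and regular, so that the expansions in Sections 3.2--3.4 of Baba and Ninomiya (2016) hold for each fixed $H$. To state them, put $g=\E[\varepsilon\mid z]$ and
\[
\psi_h=t^{(h)}(\varepsilon-g)/e^{(h)}+g,\qquad \chi_h=(t^{(h)}/e^{(h)}-1)g.
\]
The DR estimator $\hat m_H$ has influence function $\psi$, and $U_N=N^{-1/2}\sum_i(\psi+\chi)_i+{\rm o}_{\P}(1)$. If the propensity score is estimated, $\chi$ is replaced by its residual after projection on the scores of the propensity model. In either case $\psi$ and $\chi$ are uncorrelated, ${\rm Cov}(\psi)\succeq\diag(v_h)$ and ${\rm Cov}(\psi+\chi)\preceq\diag(d_h)$.

Consequently, jointly over $p\ge p_0$, $\sqrt N(\hat m_p-\mu)$ and $U_N$ converge in law to $P_pZ$ and $Z+V$. Here $Z\sim{\rm N}(0,\Sigma)$ and $V\sim{\rm N}(0,\Omega)$ are independent, $V=0$ for IPW estimation, and
\begin{equation}\label{order}
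D\preceq\diag(v_h)\preceq\Sigma\preceq\Sigma+\Omega\preceq\diag(d_h)\preceq\kappa D.
\end{equation}

Each of the three \wcp\ penalties in Theorems 1--3 of that paper equals $2\tr(P_p\Sigma)$. We allow any multiplier $\gamma>1$ in place of $2$, and minimize $\mathcal L(\hat m_p)+\gamma\tr(P_p\Sigma)$. The trace may be replaced by an estimator that is consistent for $p\ge p_0$ and bounded in probability for $p<p_0$. By \eqref{fit}, an order below $p_0$ is selected with probability tending to zero. For $p\ge p_0$, the improvement of the criterion over $p_0$ converges jointly to
\begin{equation}\label{G}
G_p=|Q_pZ|^2+2V^\T Q_pZ-\gamma\tr(Q_p\Sigma).
\end{equation}
Ties have probability zero because $\Sigma$ is nonsingular. So the selected order converges in law to $\hat p=\arg\max_{p_0\le p\le H}G_p$, and its weighted squared error $N(\hat m-\mu)^\T J_N(\hat m-\mu)$ converges in law to $|P_{\hat p}Z|^2$. Our objects of study are
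\[
\pi_H=\P(\hat p=p_0),\qquad
\mathcal R_H=\frac{\E|P_{\hat p}Z|^2}{\E|P_{p_0}Z|^2}
=1+\frac{\E|Q_{\hat p}Z|^2}{\tr(P_{p_0}\Sigma)}.
\]
Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $(p_0,\gamma,\kappa)$, and also on $a$ when $w_h\propto h^{-a}$. The relation $\asymp$ means equality up to such constants.

\subsection{Polynomial and Gaussian inequalities}

For real $n\in[1,H]$, define
\begin{gather*}
M(n)=\sum_{h\le n}w_h,\qquad T(n)=\sum_{h=1}^Hw_h\min(1,n/h)^{1/2},\qquad r(n)=\frac{T(n)}{M(n)}\ge1,\\
u(n)=\sum_{h=1}^Hw_h\min(h/n,n/h)^{1/2}.
\end{gather*}
Then $u\le T\le M+u$, the function $T(n)$ is nondecreasing, and $T(n)/\sqrt n$ is nonincreasing. Let $\delta_h$ be the $h$-th unit vector, $\tau_p=\tr(Q_pD)$, and $\lambda_p=\|P_pDP_p\|\le w_1$, where $\|\cdot\|$ is the operator norm.

The following estimates are proved in Appendix A.1. For all $p$ and $h$,
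\begin{equation}\label{P0}
|P_p\delta_h|^2\le Cp^2/H,\qquad\text{and}\qquad |P_p\delta_h|^2\ge c\ \text{ if }h\le p^2/H.
\end{equation}
In particular, since $P_p\succeq P_1$,
\begin{equation}\label{crude}
M(H)/H\le\tr(P_pD)\le Cp^2M(H)/H.
\end{equation}
There is an absolute $c_0\in(0,1]$ such that, for $p^2\le c_0H$ and $n=H/p^2$,
\begin{equation}\label{P1}
|P_p\delta_1|^2\asymp1/n,\qquad\tr(P_pD)\asymp T(n)/n,\qquad\lambda_p\le CM(n)/n.
\end{equation}
In the same range, if $Y$ is centered, ${\rm Cov}(Y)\preceq\kappa D$ and $S(n)=\sum_{h\le n}Y_h$, then
\begin{equation}\label{P2}
P_pY=S(n)P_p\delta_1+R_p,\qquad\E|R_p|^2\le Cu(n)/n.
\end{equation}

Since $T(n)/n\ge pM(H)/H$, there is a constant power of two $p_*>p_0$ such that the first two relations in \eqref{P1} also hold with $Q_p$ in place of $P_p$ when $p\ge p_*$. For each power of two $q$ with $2p_*\le q\le\sqrt{c_0H}$, we call the set of orders in $(q/2,q]$ the \emph{scale} $q$, and put $\nu_q=H/q^2$. Then
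\begin{equation}\label{scale}
\tau_p\asymp T(\nu_q)/\nu_q,\qquad\lambda_p\le CM(\nu_q)/\nu_q\qquad(p\text{ in scale }q).
\end{equation}
Scales exist once $H$ exceeds a constant, and the orders above the last scale have $\tau_p\ge cT(1)=c\,r(1)w_1$.

We use three facts about centered Gaussian vectors. In the first two, $K$ and $K'$ are closed convex sets symmetric about the origin.
\begin{itemize}
\item[(G1)] $\P(Y\in K\cap K')\ge\P(Y\in K)\P(Y\in K')$ (Royen 2014).
\item[(G2)] If ${\rm Cov}(Y)\preceq{\rm Cov}(Y')$, then $\P(Y'+x\in K)\le\P(Y\in K)$ for every $x$ (Anderson 1955).
\item[(G3)] If $\E|Y|^2\le m$, $\|{\rm Cov}(Y)\|\le\lambda$ and $\eta>0$, then
\[
\P(|Y|^2>\E|Y|^2+\eta m)\le\min\{(1+\eta)^{-1},\exp(-c_\eta m/\lambda)\}.
\]
\end{itemize}
The last follows from Markov's inequality and the standard bound (cf.\ Laurent and Massart 2000)
\begin{equation}\label{mgf}
\log\E\exp\Big\{s\sum_i\omega_i(\xi_i^2-1)\Big\}\le\frac{s^2\sum_i\omega_i^2}{1-2s\lambda}
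\qquad(|\omega_i|\le\lambda,\ 0\le2s\lambda<1),
\end{equation}
where the $\xi_i$ are independent standard normal variables.

\section{Probability of selecting the true order}\label{sec3}

\subsection{An index of overfitting}

Let $L=\lfloor\log_2\{M(H)/w_1\}\rfloor$. For $0\le l\le L$, let $n_l$ be the least integer with $M(n_l)\ge2^lw_1$, and write $M_l,T_l,r_l$ for the values of $M,T,r$ at $n_l$. Define
\[
F(s)=\sum_{l=0}^L\exp(-s\,r_l).
\]
The idea behind this index is as follows. By \eqref{P2}, a polynomial fit reacts strongly to the sum of the errors at the first $n$ doses. The ratio $r(n)$ compares the penalty with the variance due to this sum. Each doubling of $M(n)$ makes the sum substantially new, and so gives another chance to overfit.

Monotonicity of $w$ makes $M(n)/n$ nonincreasing on the integers. It gives, for $l\le j$,
\begin{equation}\label{levels}
2^lw_1\le M_l<2^{l+1}w_1,\quad n_l\ge2^l,\quad
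\frac{n_l}{n_j}\le2^{l+1-j},\quad
\frac{n_l}{H}\le\frac{M_l}{M(H)}\le2^{l+1-L}.
\end{equation}
Also $r_L\le2$, so that $F(s)\ge\exp(-2s)$.

\subsection{Lower bound}\label{sec32}

Call $-\log\P(E)$ the \emph{cost} of an event $E$. By (G1), cost is subadditive over symmetric convex events. This use of correlation inequalities is familiar from small ball estimates (Li 1999).

Put $\eta=\min\{1,(\gamma-1)/2\}$. Let $Y\sim{\rm N}(0,\Gamma)$ with $\Gamma\preceq\kappa D$, and let $x$ be a fixed vector with $|Q_px|^2\le2\kappa\tau_p$ for all $p$. We will show that the symmetric convex events
\[
E_p=\{|Q_pY|^2+2|x^\T Q_pY|\le\tr(Q_p\Gamma)+\eta\tau_p\}
\]
satisfy
\begin{equation}\label{cost}
-\log\P\Big(\bigcap_{p>p_0}E_p\Big)\le CF(c).
\end{equation}
This is enough for a lower bound on $\pi_H$. Taking $(Y,x)=(V,0)$ shows that $V$ meets the condition on $x$ with probability at least $\exp\{-CF(c)\}$. Given such a $V$, take $(Y,x)=(Z,V)$. Then $E_p$ implies $G_p<0$, because $\tr(Q_p\Sigma)\ge\tau_p>0$. Hence $\pi_H\ge\exp\{-2CF(c)\}$.

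\medskip\noindent\emph{Step 1: neighboring orders.}
Choose $\zeta\in(0,1]$ with $\kappa(2\zeta+2\sqrt{8\zeta})\le\eta/3$. Call an interval of orders $[p',p'']$, with $p'>p_0$, a \emph{group} if $\tau_{p''}\le(1+\zeta)\tau_{p'}$. Write $\tau=\tau_{p'}$ and $\Delta=(Q_{p''}-Q_{p'})Y$, so that $\E|\Delta|^2\le\kappa\zeta\tau$. For $p$ in the group,
\[
|Q_pY|^2\le|Q_{p'}Y|^2+|\Delta|^2,\qquad
|x^\T Q_pY|\le|x^\T Q_{p'}Y|+\sqrt{4\kappa\tau}\,|\Delta|.
\]
Therefore all these $E_p$ hold on the intersection of the three events
\[
|Q_{p'}Y|^2\le\tr(Q_{p'}\Gamma)+\eta\tau/3,\qquad
2|x^\T Q_{p'}Y|\le\eta\tau/3,\qquad|\Delta|^2\le2\kappa\zeta\tau.
\]
Apply (G3) to the first and third. The normal variable in the second has variance at most $C\tau\min(\tau,\lambda_{p'})$. Thus a group costs at most $C\exp(-c\tau_{p'}/\lambda_{p''})$.

This argument used only $|Q_{p''}x|^2\le2\kappa\tau_{p''}$. Applying (G3) to $Q_{p''}V$, we also obtain, for later use,
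\begin{equation}\label{group}
\P(p'\le\hat p\le p'')\le C\exp(-c\tau_{p'}/\lambda_{p''}).
\end{equation}

Any interval of orders splits into groups according to the value of $\lfloor\log_{1+\zeta}\tau_p\rfloor$. By \eqref{scale}, scale $q$ needs at most $C$ groups and costs at most $C\exp\{-cr(\nu_q)\}$. The orders above the last scale cost at most
\begin{equation}\label{top}
C\sum_{j\ge0}\exp\{-c(1+\zeta)^jr(1)\}\le C\exp\{-cr(1)\}.
\end{equation}
A single order costs at most $C$. This handles $p\le p_*$, and also the bounded values of $H$ for which there is no scale.

\medskip\noindent\emph{Step 2: scales driven by one partial sum.}
Adding the costs of all scales would be wasteful when $M$ grows slowly. Call scale $q$ \emph{flat} if $u(\nu_q)\le\zeta'M(\nu_q)$, for a small constant $\zeta'\le1$. A flat scale has $r(\nu_q)\le2$. By \eqref{scale} and the Cauchy--Schwarz inequality, $E_p$ holds throughout the flat scales if
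\begin{equation}\label{flat}
|P_qY|^2\le c_1M(\nu_q)/\nu_q\quad\text{for all flat }q,
\end{equation}
where $c_1$ is small and independent of $\zeta'$. By (G2), it suffices to bound the cost of \eqref{flat} when $\Gamma=\kappa D$. Then $S(n)$ in \eqref{P2} is a Brownian motion observed at time $\kappa M(n)$.

By Markov's inequality, the event $|R_q|^2\le c_1M(\nu_q)/(4\nu_q)$ fails with probability at most $Cu(\nu_q)/M(\nu_q)$. Choose $\zeta'$ so that this is at most $1/2$ on flat scales. The event then costs at most $Cu(\nu_q)/M(\nu_q)$.

Let $\mathcal J_l$ be the set of scales with $2^lw_1\le M(\nu_q)<2^{l+1}w_1$. By Brownian scaling, for any fixed small $c$, the event that $S(\nu_q)^2\le c2^lw_1$ for all $q\in\mathcal J_l$ costs at most $C$. We impose it for each $\mathcal J_l$ that contains a flat scale. Together with the events for $R_q$, this gives \eqref{flat}.

\medskip\noindent\emph{Step 3: summation.}
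On a scale that is not flat, $1\le u(\nu_q)/\{\zeta'M(\nu_q)\}$. For $q\in\mathcal J_l$, we have $\nu_q\ge n_l$ and $M(\nu_q)\le2M_l$, so $r(\nu_q)\ge r_l/2$. Steps 1 and 2 therefore bound the contribution of $\mathcal J_l$ by
\begin{equation}\label{level}
C\exp(-cr_l)\Big[1+\sum_{q\in\mathcal J_l}\frac{u(\nu_q)}{2^lw_1}\exp\{-cr(\nu_q)\}\Big].
\end{equation}
Let $\bar\nu$ be the largest $\nu_q$ in $\mathcal J_l$, and split $u(\nu_q)$ into the terms $h\le\bar\nu$ and $h>\bar\nu$. The $\nu_q$ form a geometric progression, so the first parts sum to at most $CM(\bar\nu)\le C2^lw_1$. Denote the second part by $2^lw_1b_q$. Then $b_q$ is proportional to $\sqrt{\nu_q}$, and $b_q\le2r(\nu_q)$. Its contribution to the sum is at most $\sum_qb_q\exp(-cb_q/2)\le C$. Thus \eqref{level} is at most $C\exp(-cr_l)$, and summation over $l$ proves \eqref{cost}.

\subsection{Upper bound}\label{sec33}

Let us construct nearly independent chances to overfit. Restrict $l$ to $l_0\le l\le L-l_0$, for a large constant $l_0$. Put $m_l=\lfloor\sqrt{H/n_l}\rfloor$ and $k_l=2m_l$. By \eqref{levels}, $p_*\le k_l\le\sqrt{c_0H}$. Since $H/k_l^2\in[n_l/4,n_l]$, we have $\tau_{k_l}\asymp T_l/n_l$. We will prove that, for every set $\Lambda$ of such indices,
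\begin{equation}\label{upper}
\P(G_{k_l}\le\tau_{k_l}\text{ for all }l\in\Lambda)
\le C\exp\Big\{-c\sum_{l\in\Lambda}\exp(-Cr_l)\Big\}.
\end{equation}

Write $h/H=\sin^2\phi_h$ with $\phi_h\in(0,\pi/2]$, and take the Jackson kernel
\[
f_l(h)=\Big(\frac{\sin m_l\phi_h}{m_l\sin\phi_h}\Big)^4.
\]
This is a polynomial in $h$ of degree $2m_l-2$. It satisfies $0\le f_l(h)\le\min(1,16n_l^2/h^2)$, and $f_l(h)\ge(2/\pi)^4$ for $h\le n_l$. Since $w_h\le M_l/n_l$ for $h>n_l$, we obtain
\[
|f_l|^2\le\sum_hf_l(h)\le Cn_l,\qquad f_l^\T Df_l\ge cM_l,\qquad0\le f_l^\T Df_j\le CM_l.
\]
The Gram matrix of the vectors $D^{1/2}f_l/\sqrt{M_l}$ thus has diagonal entries at least $c$ and other entries at most $C2^{-|l-j|/2}$. Within one residue class modulo a large constant integer, its smallest eigenvalue is at least $c$. It suffices to prove \eqref{upper} for $\Lambda$ in one class, because some class carries a fixed fraction of the sum.

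By \eqref{P0}, the entries of $P_{p_0}$ are at most $C/H$ in absolute value. Hence, by \eqref{levels},
\[
\sum_l\frac{|D^{1/2}P_{p_0}f_l|^2}{M_l}
\le C\sum_l\frac{n_l^2M(H)}{H^2M_l}\le C\sum_l\frac{n_l}{H}\le C2^{-l_0}.
\]
For large $l_0$, the eigenvalue bound therefore survives the replacement of $f_l$ by $Q_{k_l}f_l=f_l-P_{p_0}f_l$. As $\Sigma\succeq D$, the vector $(f_l^\T Q_{k_l}Z/\sqrt{M_l})_{l\in\Lambda}$ has covariance at least $cI$.

Put $X_l=n_l|P_{k_l}V|^2/T_l$. Completing the square in \eqref{G}, the inequality $G_{k_l}\le\tau_{k_l}$ implies
\[
\{f_l^\T Q_{k_l}(Z+V)\}^2/M_l\le Cr_l(1+X_l).
\]
By (G2), the conditional probability given $V$ of the event in \eqref{upper} is at most
\begin{equation}\label{prod}
\prod_{l\in\Lambda}\P\{\xi^2\le C_1r_l(1+X_l)\mid V\},
\end{equation}
where $\xi$ is an independent standard normal variable. This proves \eqref{upper} when $V=0$.

For DR estimation, choose a constant $C_2$ with $\E X_l\le C_2$, using \eqref{P1}. Put $\alpha_l=\P\{\xi^2>C_1r_l(1+4C_2)\}\ge\exp(-Cr_l)$ and $\alpha=\sum_{l\in\Lambda}\alpha_l$. Appendix A.2 shows that $\sum_l\alpha_lX_l$ is the squared length of a Gaussian vector whose covariance has norm at most $C$. By (G3), $\sum_l\alpha_lX_l\le2C_2\alpha$ outside an event of probability at most $\exp(-c\alpha)$. When this holds, the indices with $X_l\le4C_2$ carry at least half of $\alpha$, so \eqref{prod} is at most $\exp(-\alpha/2)$. This proves \eqref{upper}.

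The omitted indices contribute at most $2l_0$ to $F$. Combining the two bounds, we have proved the following.

\begin{theorem}\label{th1}
Assume \eqref{A} and $\gamma>1$. For IPW estimation with known or estimated propensity scores, and for DR estimation,
\[
\exp\{-CF(c)\}\le\pi_H\le C\exp\{-cF(C)\}
\]
for all $H>p_0$. The constants depend only on $(p_0,\gamma,\kappa)$.
\end{theorem}

Since $L\le\log_2H$, every monotone profile has $\pi_H\ge H^{-C}$. Polynomial decay, which occurs in the next section, is therefore the worst possible behavior.

\section{Power-law loss of overlap}\label{sec4}

\subsection{Setup}

Suppose that \eqref{A} holds with $w_h=w_1h^{-a}$, where $a\ge0$, $\kappa$ and $p_0$ are fixed as $H$ grows. The factor $w_1$ may depend on $H$. It affects neither $\hat p$ nor $\mathcal R_H$, so in the calculations we set $w_1=1$.

For an example, let $z$ be binary with $\P(z=1)=\rho=1/\{2(a+1)\}$, and let $\varepsilon$ be $z-\rho$ plus independent standard normal noise. Put
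\[
e^{(h)}(1)=\frac{h^a}{\sum_kk^a},\qquad
e^{(h)}(0)=\frac{1/H-\rho\,e^{(h)}(1)}{1-\rho}\ge\frac1{2H}.
\]
All doses are equally frequent in the population, but one subgroup seldom receives low doses. Here $v_h\asymp d_h\asymp H(H/h)^a$. For $a<1$, \eqref{crude} gives $\tr(P_p\Sigma)\le Cp^2H$. Each fixed correct model then has risk of the same order as under uniform randomization.

\subsection{Selection probability}

Comparing sums with integrals gives
\begin{equation}\label{r}
\begin{aligned}
r(n)&\ge c(H/n)^{1/2-a}&&(a<1/2),\\
r(n)&\ge c\{1+\log(H/n)\}&&(a\le1/2),\\
r(n)&\le C&&(a>1/2).
\end{aligned}
\end{equation}
For $a\le1/2$, \eqref{levels} yields $r_l\ge c(1+L-l)$, so $F(s)$ is bounded for each fixed $s>0$. For $a>1/2$, $F(s)$ is of order $L+1$. This is of order $\log H$, $\log\log H$ or $1$ according as $a<1$, $a=1$ or $a>1$. Theorem \ref{th1} now gives the following, apart from the exact exponent, which is derived in Appendix A.3.

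\begin{theorem}\label{th2}
Assume \eqref{A} with $w_h\propto h^{-a}$, and let $\gamma>1$. For each of the three estimators and all sufficiently large $H$,
\[
\begin{array}{ll}
\pi_H\ge c&\text{if }0\le a\le1/2\text{ or }a>1,\\
H^{-C}\le\pi_H\le H^{-c}&\text{if }1/2<a<1,\\
(\log H)^{-C}\le\pi_H\le(\log H)^{-c}&\text{if }a=1.
\end{array}
\]
For $a=1$ and IPW estimation with known propensity scores,
\[
\pi_H=(\log H)^{-\theta(\gamma)+{\rm o}(1)},
\]
where $\theta(\gamma)$ is the smallest positive zero of $\theta\mapsto{}_1F_1(-\theta;1/2;\gamma/2)$.
\end{theorem}

For \wcp\ itself, $\theta(2)\approx0.40$. The two thresholds have different causes. Beyond $a=1/2$, a single direction carries a fixed share of the penalty at every scale. Beyond $a=1$, the variance of $S(n)$ is bounded, so the scales offer only a bounded number of new chances to overfit.

\subsection{Selected order and squared error}

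For any partition of the orders above $p_0$ into groups, \eqref{group} and the Cauchy--Schwarz inequality give
\begin{equation}\label{risk}
\E|Q_{\hat p}Z|^2\le C\sum_{[p',p'']}\tau_{p'}\exp(-c\tau_{p'}/\lambda_{p''}).
\end{equation}
Also $\tr(P_{p_0}\Sigma)\asymp M(H)/H$, by \eqref{crude}.

First let $a\le1/2$. By \eqref{group}, \eqref{top} and \eqref{r}, scale $q$ contains $\hat p$ with probability at most $Cq^{-c}$, and the orders above the last scale contain it with probability at most $CH^{-c}$. Hence $\P(\hat p>p)\le Cp^{-c}$. If $a<1/2$, then \eqref{crude} and \eqref{risk} give
\[
\mathcal R_H\le C+C\sum_qq^2\exp(-cq^{1-2a})+CH^2\exp(-cH^{1/2-a})\le C.
\]

Next let $a>1/2$. Form the groups from the level sets of $\lfloor\log_{1+\zeta}\tau_p\rfloor$. Since $\lambda_p\le1$, summing \eqref{risk} and \eqref{group} gives
\begin{equation}\label{tail}
\E|Q_{\hat p}Z|^2\le C,\qquad\P(\tau_{\hat p}>b)\le C\exp(-cb)\quad(b\ge1).
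\end{equation}
For the reverse risk bound, let $q$ be the last scale. Then $\tau_q\le C$ and ${\rm Var}(\delta_1^\T Q_qZ)\ge|Q_q\delta_1|^4\ge c$. Moreover,
\[
G_q\ge(\delta_1^\T Q_qZ)^2/2-2|Q_qV|^2-C.
\]
Independence of $Z$ and $V$ gives $\P(G_q\ge1)\ge c_2>0$. By \eqref{tail}, and by Markov's inequality at the largest order with $\tau_p\le b$,
\[
\P(|Q_{\hat p}V|>b)\le C\exp(-cb)+\kappa/b.
\]
Fix $b$ so that this is at most $c_2/2$. With probability at least $c_2/2$, we then have $1\le G_{\hat p}\le|Q_{\hat p}Z|^2+2b|Q_{\hat p}Z|$. Thus $\E|Q_{\hat p}Z|^2\asymp1$ and $\mathcal R_H\asymp H/M(H)$.

Finally let $1/2<a\le1$, so that $\sum_{h\ge1}h^{-a}$ diverges. By \eqref{P0}, $p>x\sqrt H$ implies $\tau_p\ge cM(x^2)-C$ for $x\ge1$. So \eqref{tail} shows that $\hat p/\sqrt H$ is bounded in probability.

To bound it from below, apply \eqref{upper} to $\Lambda=\{l_0,\ldots,l_1\}$, with $l_1$ fixed and $H$ large. With probability at least $1-C\exp(-cl_1)$, we get $\max_pG_p\ge cM_{l_1}/n_{l_1}$, a positive number independent of $H$. On the other hand, for small $x>0$ and $k=\lfloor x\sqrt H\rfloor$,
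\[
\max_{p_0\le p\le k}G_p\le2|P_kZ|^2+|P_kV|^2.
\]
The right side has mean at most $CM(n)/n$ with $n=H/k^2\ge x^{-2}$. This tends to zero with $x$, uniformly in $H$. Letting $H\to\infty$, then $x\to0$, and then $l_1\to\infty$ shows that $\hat p/\sqrt H$ is bounded away from zero in probability. We have proved the following.

\begin{theorem}\label{th3}
Under the assumptions of Theorem \ref{th2}, each of the three estimators has these properties.
\begin{itemize}
\item[(i)] If $0\le a\le1/2$, then $\P(\hat p>p)\le Cp^{-c}$ for all $p$ and $H$. If $a<1/2$, then also $\mathcal R_H\le C$.
\item[(ii)] If $1/2<a\le1$, then
\[
\lim_{x\to\infty}\liminf_{H\to\infty}\P(\sqrt H/x\le\hat p\le x\sqrt H)=1.
\]
\item[(iii)] $\mathcal R_H\asymp H^a$ if $1/2<a<1$, $\mathcal R_H\asymp H/\log H$ if $a=1$, and $\mathcal R_H\asymp H$ if $a>1$.
\end{itemize}
\end{theorem}

The recovery of $\pi_H$ for $a>1$ does not bring a recovery of accuracy. In that range $\tr\Sigma\asymp1$, so the selected model has risk of the same order as the saturated one. A selection frequency reported alone can therefore be misleading.

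\section{Discussion}\label{sec5}

\subsection{Modification of the penalty}\label{sec51}

Theorems \ref{th2} and \ref{th3} hold for every fixed $\gamma>1$, so a remedy has to change the shape of the penalty. The idea of adding an eigenvalue to the trace appears in Gendre (2014) and Caron et al.\ (2021). We check that a version of it works for all three estimators. Let $\lambda_p^*=\|P_p\diag(d_h)P_p\|$, which can be estimated consistently for fixed $H$, and minimize
\begin{equation}\label{new}
\wcp+16\lambda_p^*\log p.
\end{equation}

Write the quadratic form $|Q_p(Z+V)|^2-|Q_pV|^2$ as $\sum_i\omega_i\xi_i^2$. Since $\Sigma+\Omega\preceq\diag(d_h)$, we have $|\omega_i|\le\lambda_p^*$, $\sum_i\omega_i=\tr(Q_p\Sigma)$ and
\[
\sum_i\omega_i^2=\tr\{Q_p\Sigma Q_p(\Sigma+2\Omega)\}\le2\lambda_p^*\tr(Q_p\Sigma).
\]
For $\gamma=2$, \eqref{mgf} therefore gives $\E\exp\{G_p/(4\lambda_p^*)\}\le1$. Selecting $p>p_0$ by \eqref{new} requires $G_p\ge16\lambda_p^*\log(p/p_0)$, which has probability at most $(p_0/p)^4$. By \eqref{P0}, the $L^8$ norm of $|Q_pZ|^2$ is at most $Cp^2\bar d$, where $\bar d=H^{-1}\sum_hd_h$. H\"older's inequality bounds the excess risk by $C\bar d\sum_pp^2(p_0/p)^{7/2}\le C\bar d$. As $\tr(P_{p_0}\Sigma)\ge H^{-1}\sum_hv_h$, we obtain the following.

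\begin{theorem}\label{th4}
In place of \eqref{A}, assume only $0<d_h\le\kappa v_h$ for all $h$. For each of the three estimators, the limiting order selected by \eqref{new} equals $p>p_0$ with probability at most $(p_0/p)^4$. Its relative risk $\mathcal R_H$ is bounded by a constant depending only on $(p_0,\kappa)$.
\end{theorem}

The constant $16$ was chosen to keep the proof short. The theorem concerns a fixed true polynomial, and it does not measure the price of the larger penalty when some true coefficients are of size $N^{-1/2}$.

\subsection{Scope of the results}

The failure does not depend on offering the saturated model. Suppose that $1/2<a<1$ and that only orders up to $K$ are allowed, where $p_0<K\le\sqrt H$. At least $c\log K-C$ of the indices in Section \ref{sec33} have $k_l\le K$. By \eqref{upper}, the true order is then selected with probability at most $CK^{-c}$.

All our results concern the limit $N\to\infty$ at each $H$, which is the limit in which \wcp\ was derived. We have not determined how large $N$ must be relative to $H$, and $\mathcal R_H$ is defined from the limiting loss. The constants on the two sides of Theorem \ref{th1} differ, so it need not decide every borderline profile. The exact exponent for $1/2<a<1$ and the order of $\mathcal R_H$ at $a=1/2$ are not determined here.

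\section*{Appendix}

\subsection*{A.1\quad Polynomial estimates}

For polynomials $f$ of degree less than $p$ on $[0,1]$, we use the Markov inequalities $\|f'\|_\infty\le2p^2\|f\|_\infty$ and $\|f'\|_2\le Cp^2\|f\|_2$ (for the latter, see Hille et al.\ 1937). We also use the classical estimate of the Legendre Christoffel function (Nevai 1979),
\[
\sup_f\frac{f(x)^2}{\|f\|_2^2}\asymp\min\Big\{p^2,\frac p{\sqrt{x(1-x)}}\Big\}\qquad(0\le x\le1).
\]
Since
\[
\Big|\sum_hf(h/H)^2-H\|f\|_2^2\Big|\le\int_0^1|(f^2)'|\le Cp^2\|f\|_2^2,
\]
the sum is within a factor two of $H\|f\|_2^2$ when $p^2\le c_0H$. Now $|P_p\delta_h|^2$ is the supremum of $f(h/H)^2/\sum_kf(k/H)^2$. With $n=H/p^2$, it follows that
\[
cn^{-1}\min(1,n/h)^{1/2}\le|P_p\delta_h|^2\le C/n
\]
for all $h$, and that $|P_p\delta_h|^2\le Cn^{-1}\min(1,n/h)^{1/2}$ for $h\le H/2$. Likewise, $\|f'\|_\infty\le Cp^3\|f\|_2$ gives $|P_p(\delta_h-\delta_1)|^2\le Ch^2/n^3$.

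For the upper half of the doses, $\tr P_p=p$ gives
\[
\sum_{h>H/2}w_h|P_p\delta_h|^2\le p\,w_{\lceil H/2\rceil}\le Cu(n)/n.
\]
The last inequality keeps only the terms $H/4\le h\le\lceil H/2\rceil$ of $u(n)$. These bounds prove the first two relations in \eqref{P1}. The third follows from
\[
\lambda_p\le\sum_{h\le n}w_h|P_p\delta_h|^2+w_{\lfloor n\rfloor}\le CM(n)/n.
\]
They also prove \eqref{P2}, because
\[
\E|R_p|^2\le\kappa\sum_{h\le n}w_h|P_p(\delta_h-\delta_1)|^2+\kappa\sum_{h>n}w_h|P_p\delta_h|^2.
\]

The first bound in \eqref{P0} has been shown for $p^2\le c_0H$, and otherwise follows from $|P_p\delta_h|\le1$. For the second, let $J(\phi)=\{\sin p\phi/(p\sin\phi)\}^2$, and put $f(k)=J(\phi_k-\phi_h)+J(\phi_k+\phi_h)$ with $\phi_k$ as in Section \ref{sec33}. This is a polynomial in $k$ of degree less than $p$, and $1\le f(h)\le2$. We have $|\sin(\phi_k\pm\phi_h)|\ge|\sqrt k-\sqrt h|/\sqrt H$. Hence, if $h\le p^2/H$ and $k\ne h$,
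\[
0\le f(k)\le\frac{2H}{p^2(\sqrt k-\sqrt h)^2}\le\frac{12}{|k-h|}.
\]
Thus $|f|^2\le C$, and $|P_p\delta_h|^2\ge f(h)^2/|f|^2\ge c$.

\subsection*{A.2\quad The covariance bound in Section \ref{sec33}}

Put $A_l=(n_l/T_l)^{1/2}P_{k_l}D^{1/2}$, so that $\|A_l\|\le C$ by \eqref{P1}. For $l<j$, let $i=\lfloor(l+j)/2\rfloor$, and let $\Pi$ project onto the coordinates $h\le n_i$. By \eqref{P0} and the monotonicity of $T(n)/\sqrt n$,
\[
\|A_j\Pi\|^2\le C\frac{M_i}{M_j},\qquad
\|A_l(I-\Pi)\|^2\le\frac{n_lw_{n_i}}{T_l}\le\frac{n_lT_i}{n_iT_l}\le\Big(\frac{n_l}{n_i}\Big)^{1/2}.
\]
Writing $A_lA_j^\T=A_l\Pi A_j^\T+A_l(I-\Pi)A_j^\T$ and using \eqref{levels}, we get $\|A_lA_j^\T\|\le C2^{-|l-j|/8}$.

The vector with blocks $(\alpha_ln_l/T_l)^{1/2}P_{k_l}V$ has squared length $\sum_l\alpha_lX_l$. Since $\Omega\preceq\kappa D$ and $\alpha_l\le1$, its covariance has norm at most $\kappa\max_l\sum_j\|A_lA_j^\T\|\le C$.

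\subsection*{A.3\quad The exact exponent at $a=1$}

For a standard Brownian motion $B$, the square-root boundary theorem of Breiman (1967) gives
\begin{equation}\label{breiman}
\P\{B(t)^2\le\gamma t\text{ for }1\le t\le x\}=x^{-\theta(\gamma)+{\rm o}(1)}\qquad(x\to\infty).
\end{equation}
The exponent is the principal Dirichlet eigenvalue of $f\mapsto-\{f''(y)-yf'(y)\}/2$ on $(-\sqrt\gamma,\sqrt\gamma)$, and it is continuous in $\gamma$.

In the present case $V=0$, $\Sigma=\diag(d_h)$ and $w_h=1/h$. Number the scales $q_1,\ldots,q_J$ in increasing order of $\nu_q$, and put $\sigma_j=\sum_{h\le\nu_{q_j}}d_h$. Then $J\asymp\log H$, $1\le\sigma_j\asymp j$ and $\sigma_{j+1}-\sigma_j\le C$. On an enlarged probability space, $S(\nu_{q_j})=B(\sigma_j)$.

Apply $Q_p$ to \eqref{P2} at order $q_j$, and note that $u(n)\le C$. For every $p$ in scale $q_j$,
\[
\left|\frac{|Q_pZ|}{|Q_p\delta_1|}-|B(\sigma_j)|\right|\le\Xi_j:=C\sqrt{\nu_{q_j}}\,|R_{q_j}|,
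\qquad\E\,\Xi_j^2\le C.
\]
Taking $L^2$ norms shows that $\{\gamma\tr(Q_p\Sigma)\}^{1/2}/|Q_p\delta_1|$ differs from $\sqrt{\gamma\sigma_j}$ by at most a constant $C_3$. Fix a small $\beta>0$. By (G3), the symmetric convex event
\[
K_j=\{\Xi_j+C_3\le\beta\sqrt{\sigma_j}\}
\]
fails with probability at most $C_\beta\exp(-c_\beta j)$.

For the lower bound, choose $j_0$, independent of $H$, with $\P(\bigcap_{j\ge j_0}K_j)\ge1/2$. If also $|B(\sigma_j)|\le(\sqrt\gamma-2\beta)\sqrt{\sigma_j}$ for all $j\ge j_0$, then $G_p<0$ throughout those scales. By Step 1 of Section \ref{sec32}, all other orders together have cost bounded in $H$. Thus (G1) and \eqref{breiman} give
\[
\pi_H\ge(\log H)^{-\theta((\sqrt\gamma-2\beta)^2)+{\rm o}(1)}.
\]

For the upper bound, put $j_1=\lceil(\log\log H)^2\rceil$. Outside an event of probability at most $C_\beta\exp(-c_\beta j_1)$, every $K_j$ with $j\ge j_1$ holds, and $B$ oscillates by at most $\beta\sqrt{\sigma_j}$ on each $[\sigma_j,\sigma_{j+1}]$ with $j_1\le j<J$. The exceptional probability is eventually smaller than any negative power of $\log H$. Off this event, $\hat p=p_0$ implies $|B(t)|\le(\sqrt\gamma+2\beta)\sqrt t$ on $[\sigma_{j_1},\sigma_J]$. Since $\sigma_J/\sigma_{j_1}=(\log H)^{1+{\rm o}(1)}$, Brownian scaling and \eqref{breiman} give
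\[
\pi_H\le(\log H)^{-\theta((\sqrt\gamma+2\beta)^2)+{\rm o}(1)}.
\]
Letting $\beta\to0$ completes the proof of Theorem \ref{th2}.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.

Andrews, D. W. K. (1991). Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors. \emph{J. Econometrics} 47, 359--377.

Baba, T., Kanemori, T. and Ninomiya, Y. (2017). A $C_p$ criterion for semiparametric causal inference. \emph{Biometrika} 104, 845--861.

Baba, T. and Ninomiya, Y. (2016). $C_p$ criterion for semiparametric approach in causal inference. arXiv:1606.00583.

Baba, T. and Ninomiya, Y. (2021). Doubly robust criterion for causal inference. arXiv:2110.14525.

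Breiman, L. (1967). First exit times from a square root boundary. \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.} II(2), 9--16.

Caron, E., Dedecker, J. and Michel, B. (2021). Gaussian linear model selection in a dependent context. arXiv:2005.01058.

Cavalier, L. and Golubev, Yu. (2006). Risk hull method and regularization by projections of ill-posed inverse problems. \emph{Ann. Statist.} 34, 1653--1677.

Chen, J. M. and Shpitser, I. (2026). Score-based methods for selecting direct causes in reweighted distributions. arXiv:2610.09100.

Gendre, X. (2014). Model selection and estimation of a component in additive regression. \emph{ESAIM Probab. Stat.} 18, 77--116.

Hille, E., Szeg\H{o}, G. and Tamarkin, J. D. (1937). On some generalizations of a theorem of A. Markoff. \emph{Duke Math. J.} 3, 729--739.

Iba, Y. and Yano, K. (2021). Posterior covariance information criterion for weighted inference. arXiv:2106.13694.

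Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 1302--1338.

Li, W. V. (1999). A Gaussian correlation inequality and its applications to small ball probabilities. \emph{Electron. Commun. Probab.} 4, 111--118.

Nevai, P. (1979). Orthogonal polynomials. \emph{Mem. Amer. Math. Soc.} 18, no.~213.

Platt, R. W., Brookhart, M. A., Cole, S. R., Westreich, D. and Schisterman, E. F. (2013). An information criterion for marginal structural models. \emph{Stat. Med.} 32, 1383--1393.

Robins, J. M., Hern\'an, M. A. and Brumback, B. (2000). Marginal structural models and causal inference in epidemiology. \emph{Epidemiology} 11, 550--560.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.} 48, 139--145.

Shibata, R. (1976). Selection of the order of an autoregressive model by Akaike's information criterion. \emph{Biometrika} 63, 117--126.

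Woodroofe, M. (1982). On model selection and the arc sine laws. \emph{Ann. Statist.} 10, 1182--1194.

\endgroup
\end{document}
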